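# Gaussianization of High-Dimensional Noise via Counter Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian location model is the standard testbed of high-dimensional learning theory, but the noise in data is seldom Gaussian. Reductions between statistical models bridge this gap by transforming an observation $\theta+Y$ into a nearly Gaussian one without knowing $\theta$. Reductions that inflate the variance only logarithmically are known for particular noise laws with independent coordinates. In this work we treat arbitrary noise in $\mathbb R^n$. We prove that if $Y$ has Poincaré constant $K$, then adding a suitable independent *counter noise* makes it $\varepsilon$-close in total variation to white Gaussian noise of variance $O(KL\log L)$, where $L=\log(8n/\varepsilon)$. This covers all log-concave noise and is optimal up to the factor $\log L$. We also prove a converse. Up to logarithmic factors in the variance and polynomial changes in the error, a reduction to the Gaussian model exists if and only if the smoothed noise satisfies a weak Poincaré inequality. As a consequence, every guarantee for a bounded loss under Gaussian noise transfers to all such noise.

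## 1 Introduction

Many problems in learning theory ask for a structured signal $\theta\in\mathbb R^n$ from a noisy observation $\theta+Y$. Sparse estimation, shape-constrained regression and spiked matrix or tensor models are all of this form. Most results assume that $Y$ is white Gaussian noise, and they are usually extended to other noise one problem at a time.

A *reduction* handles all problems at once. It is a randomized map, independent of $\theta$, that turns $\theta+Y$ into a vector whose law is within total variation distance $\varepsilon$ of $N(\theta,tI)$ for every $\theta$. The smallest achievable error is Le Cam's deficiency [14]. The price of the reduction is the variance $t$, and a price polynomial in $n$ destroys most statistical and computational thresholds. This leads to the question that we answer here:

> For which noise laws on $\mathbb R^n$ is there a reduction to the Gaussian model whose variance is only polylogarithmic in $n$?

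### 1.1 Reduction Methods

For location models it suffices to consider reductions that add independent noise [21]. By Cramér's theorem [5], the sum is exactly Gaussian only if $Y$ was Gaussian already, so some error has to be allowed.

When each entry of $\theta$ takes one of two known values, rejection kernels change the noise law entry by entry [17, 3]. For continuous parameters, Lou, Bresler and Pananjady [15] construct efficient reductions from one-dimensional Laplace, Erlang and uniform noise. Applied entrywise, their Laplace reduction reaches the Gaussian model with variance of order $\log(n/\varepsilon)$. In [16] they study the opposite direction, in which the source is Gaussian. The reductions from non-Gaussian sources rely on explicit one-dimensional formulas and on independent coordinates. They leave open even the case of noise that is uniform on a general convex body.

### 1.2 Gaussian Approximation Methods

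For dependent noise one can simply add Gaussian noise. For centered $Y$ this leaves a relative entropy of at most $\mathbb E|Y|^2/(2t)$, which gives a variance linear in $n$. A polynomial loss is inherent to this method, since the higher cumulants of $Y$ remain untouched.

Under a Poincaré inequality or log-concavity, strong Gaussian approximation results are available for sums of many independent copies [4, 9], and for laws whose first moments already agree with Gaussian ones [10]. In a reduction, however, we see a single copy of $Y$ and its moments are given. To our knowledge, no bound subpolynomial in $n$ was known for general isotropic log-concave noise.

### 1.3 Our Contribution

We do not construct the counter noise explicitly. We choose it to minimize the relative entropy to the Gaussian target and examine the remaining error. Optimality forces this error to be unusually fragile: a small amount of further noise removes a sizable fraction of it. Letting the target variance grow while re-optimizing therefore drives the error down almost exponentially. With $L=\log(8n/\varepsilon)$, we prove the following.

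- Every noise with Poincaré constant $K$ reduces to Gaussian noise of variance $O(KL\log L)$ with error $\varepsilon$. A weak Poincaré inequality for the smoothed noise suffices, so discrete noise is also covered (Theorem 8).
- This weak inequality is necessary for any reduction (Theorem 3). Together, the two theorems characterize the reducible noise laws (Corollary 9).
- The factor $L$ is unavoidable, and sub-Gaussian tails cannot replace the Poincaré inequality (Propositions 11 and 12).

The counter noise depends on the law of $Y$, and we do not give an efficient way to sample it. For average-case guarantees it can be replaced by one fixed vector (Corollary 13). We do not know whether the factor $\log L$ is needed.

### 1.4 Related Work

The closest work is [15], whose reductions are explicit and efficient where they apply. Our theorems also describe the approximate convolution factors of a high-dimensional Gaussian. In dimension one this is the stability problem for Cramér's theorem, see [2] and the references therein. Adding an independent perturbation to make a distribution spherical is a familiar device in lattice sampling [19].

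Our proof combines a first-order condition for an information projection [6] with standard heat flow tools [1]. The link between Poincaré constants and contraction along the heat flow is studied in [13]. Weak Poincaré inequalities are taken from [20].

## 2 Gaussianization by Counter Noise

We write $W_t$ for a vector with law $\gamma_t=N(0,tI)$ that is independent of everything introduced before it, and set $P_tf(x)=\mathbb Ef(x+W_t)$. We identify laws with their densities. The symbols $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and relative entropy. The variance of a vector is the sum of the variances of its coordinates. The letter $C$ denotes absolute constants.

Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we use three classical facts [1, 11].

- *Gaussian Poincaré inequality:* $\operatorname{Var}f(W_t)\le t\,\mathbb E|\nabla f(W_t)|^2$.
- *Gaussian log-Sobolev inequality:* $\mathrm{KL}(p\|\gamma_t)\le\frac t2\int|\nabla\log(p/\gamma_t)|^2p$.
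- *De Bruijn's identity:* if $\mathbb E|U|^2<\infty$ and $q_r$ is the density of $U+W_r$, then the differential entropy of $q_r$ has derivative $\frac12\int|\nabla\log q_r|^2q_r$ at every $r>0$.

### 2.1 The Reduction Problem

For a random vector $Y$ in $\mathbb R^n$, the best error of a reduction with target variance $t$ is

$$\Delta_Y(t)=\inf_{\mathcal R}\ \sup_{\theta\in\mathbb R^n}\mathrm{TV}\big(\mathcal R(\theta+Y),\ \theta+W_t\big),$$

where $\mathcal R$ ranges over all Markov kernels on $\mathbb R^n$. The following fact is classical [21]. We include a proof in Appendix A.1, since our $Y$ need not have a density.

**Lemma 1.** *We have $\Delta_Y(t)=\inf_Z\mathrm{TV}(Y+Z,W_t)$, where $Z$ ranges over random vectors independent of $Y$. In particular, $\Delta_Y$ is nonincreasing.*

The Poincaré constant $C_P(Y)$ is the least $K$ such that $\operatorname{Var}f(Y)\le K\,\mathbb E|\nabla f(Y)|^2$ for all smooth Lipschitz $f$. The property that governs $\Delta_Y$ is a relaxation of this inequality.

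**Definition 2.** Let $K>0$ and $\delta\ge0$. We call $Y$ *$(K,\delta)$-Poincaré* if every bounded Lipschitz $f:\mathbb R^n\to\mathbb R$ satisfies

$$\operatorname{Var}f(Y+W_K)\le 2K\,\mathbb E|\nabla f(Y+W_K)|^2+\delta\|f\|_\infty^2. \tag{1}$$

Conditioning on $Y$ and applying the Gaussian Poincaré inequality gives, for any $Y$,

$$\operatorname{Var}f(Y+W_K)\le K\,\mathbb E|\nabla f(Y+W_K)|^2+\operatorname{Var}P_Kf(Y). \tag{2}$$

Since $|\nabla P_Kf|^2\le P_K|\nabla f|^2$, every $Y$ with $C_P(Y)\le K$ is $(K,0)$-Poincaré. We first show that a reduction forces an inequality of the form (1).

**Theorem 3.** *For every $t>0$, every random vector $Y$ is $(t,12\Delta_Y(t))$-Poincaré.*

*Proof.* Let $\varepsilon>\Delta_Y(t)$. By Lemma 1 there is an independent $Z$ with $\mathrm{TV}(Y+Z,W_t)\le\varepsilon$. Let $f$ be Lipschitz with $\|f\|_\infty\le1$, and define

$$F=P_tf,\qquad g(x)=\mathbb Ef(x+Y),\qquad \tilde F(y)=\mathbb Eg(y+Z).$$

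All three functions are bounded by $1$. Since $\tilde F(y)=\mathbb Ef(y+Y+Z)$, we have $\|F-\tilde F\|_\infty\le2\varepsilon$. Put $m=\mathbb EF(Y)=\mathbb Eg(W_t)$. Then

$$\begin{aligned}
\operatorname{Var}F(Y)&\le\mathbb E(\tilde F(Y)-m)^2+8\varepsilon\\
&\le\mathbb E(g(Y+Z)-m)^2+8\varepsilon\\
&\le\operatorname{Var}g(W_t)+12\varepsilon\\
&\le t\,\mathbb E|\nabla f(Y+W_t)|^2+12\varepsilon .
\end{aligned}$$

The second line is Jensen's inequality. The third uses $0\le(g-m)^2\le4$. The fourth is the Gaussian Poincaré inequality, together with $\nabla g(x)=\mathbb E\nabla f(x+Y)$ for almost every $x$. Insert this into (2) and let $\varepsilon\downarrow\Delta_Y(t)$. ∎

### 2.2 The Counter Noise

For the other direction we may assume $K=1$ by scaling. Translating $Y$ changes neither (1) nor $\Delta_Y$. The next lemma, proved in Appendix A.2, removes the tails of $Y$ and puts (1) into the form that we need.

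**Lemma 4.** *Let $Y$ be $(1,\delta)$-Poincaré with $0<20n\delta<1$, and let $R=3\lceil\log_2(1/\delta)\rceil$. After a translation of $Y$, there is a random vector $\bar Y\in[-R,R]^n$ with $\mathrm{TV}(Y,\bar Y)\le20n\delta$ such that $X=\bar Y+W_1$ has the following property. For all $s\ge1$ and all measurable $\varphi:\mathbb R^n\to\mathbb R$ with $\mathbb E\varphi(X+W_s)^4<\infty$,*

$$\operatorname{Var}P_s\varphi(X)\le\frac4s\operatorname{Var}\varphi(X+W_s)+22\sqrt{n\delta}\,\big(1+\mathbb E\varphi(X+W_s)^4\big). \tag{3}$$

We fix this $X$ and consider, for $t\ge1$, the minimization problem

$$H(t)=\inf_{Z\text{ independent of }X}\ \mathrm{KL}(Z+X\,\|\,\gamma_t). \tag{4}$$

Replacing $Z$ by $Z+W_s$ and using the data processing inequality shows that $H$ is nonincreasing. Taking $Z=0$ and using the convexity of relative entropy gives

$$H(t)\le H(1)\le\tfrac12\mathbb E|\bar Y|^2\le\tfrac12nR^2. \tag{5}$$

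We need only one property of the optimal counter noise. It is proved in Appendix A.3.

**Lemma 5.** *The infimum in (4) is attained. Let $Z$ be a minimizer, let $p$ be the density of $V=Z+X$, and let $b=\nabla\log(p/\gamma_t)$. Then $V$ and $b(V)$ are square integrable, and*

$$\mathbb E[\,b(V)\mid Z\,]=0. \tag{6}$$

### 2.3 Theoretical Considerations

Fix $t\ge1$ and take $Z,V,b$ from Lemma 5. We perturb the optimum a second time. For $s\ge0$, let $p_s$ be the density of $V_s=V+W_s$, and put

$$b_s=\nabla\log\frac{p_s}{\gamma_{t+s}},\qquad I_s=\mathbb E|b_s(V_s)|^2,\qquad D_s=\mathrm{KL}(p_s\|\gamma_{t+s}).$$

Thus $D_0=H(t)$ and $D_s\ge H(t+s)$.

We record two identities. Differentiating the convolution $p_s=p*\gamma_s$ in either factor gives, for $s>0$,

$$\nabla\log p_s(V_s)=\mathbb E[\nabla\log p(V)\mid V_s]=-\tfrac1s\,\mathbb E[W_s\mid V_s]. \tag{7}$$

In particular, $\mathbb E[V\mid V_s]=V_s+s\nabla\log p_s(V_s)$. Since $b_s(v)=\nabla\log p_s(v)+v/(t+s)$, it follows that

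$$b_s(V_s)=\frac t{t+s}\,\mathbb E[b(V)\mid V_s],\qquad\text{and hence}\qquad I_s\le I_0. \tag{8}$$

Next, $D_s$ equals $\frac n2\log(2\pi(t+s))+\frac{\mathbb E|V_s|^2}{2(t+s)}$ minus the differential entropy of $p_s$. De Bruijn's identity and $\mathbb E\langle\nabla\log p_s(V_s),V_s\rangle=-n$ yield

$$\frac{dD_s}{ds}=-\frac12\Big(\mathbb E|\nabla\log p_s(V_s)|^2-\frac{2n}{t+s}+\frac{\mathbb E|V_s|^2}{(t+s)^2}\Big)=-\frac{I_s}2. \tag{9}$$

This also holds at $s=0$, because $V$ already contains the Gaussian summand $W_1$.

For a general law of $V$, the quantity $I_s$ may stay comparable to $I_0$ until $s$ is of order $t$. At the optimum, it starts to fall as soon as $s$ exceeds a constant. The following lemma states this, up to an error term

$$A=22\,n^{3/2}\delta^{1/2}\big(1+(R+3)^4\big).$$

**Lemma 6.** *For every $s\ge1$ we have $I_s\le 5I_0/s+sA/4$.*

*Proof.* Let $G=P_sb_s(V)=\mathbb E[b_s(V_s)\mid Z,X]$. We first bound the conditional variance of $G$ given $Z$. For fixed $z$ and a coordinate $i$, define

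$$\varphi_{z,i}(v)=b_{s,i}(z+v)-\frac{z_i}{t+s}=\partial_i\log p_s(z+v)+\frac{v_i}{t+s}.$$

By (7) and Jensen's inequality, $\partial_i\log p_s(V_s)$ has $L^4$ norm at most $3^{1/4}s^{-1/2}$. The $i$-th coordinate of $X+W_s$ has $L^4$ norm at most $R+3^{1/4}\sqrt{1+s}$. As $s,t\ge1$, we obtain

$$\mathbb E\,\varphi_{Z,i}(X+W_s)^4\le(R+3)^4.$$

Apply (3) to $\varphi_{z,i}$. The constant $z_i/(t+s)$ does not affect either variance. Summing over $i$ and averaging over $Z$, which is independent of $X$, gives

$$\mathbb E\big|G-\mathbb E[G\mid Z]\big|^2\le\frac4s\,\mathbb E\operatorname{Var}\big(b_s(V_s)\mid Z\big)+A\le\frac{4I_s}s+A. \tag{10}$$

By (8), we have $\mathbb E\langle b(V),G\rangle=\mathbb E\langle b(V),b_s(V_s)\rangle=\frac{t+s}tI_s\ge I_s$. By (6), $b(V)$ is orthogonal to every square integrable function of $Z$. The Cauchy–Schwarz inequality and (10) therefore give

$$I_s\le\mathbb E\big\langle b(V),\,G-\mathbb E[G\mid Z]\big\rangle\le\sqrt{I_0\Big(\frac{4I_s}s+A\Big)}.$$

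For nonnegative numbers, $x^2\le\alpha x+\beta$ implies $x\le\alpha+\sqrt\beta$. Hence $I_s\le4I_0/s+\sqrt{I_0A}$. Finally, $\sqrt{I_0A}\le I_0/s+sA/4$. ∎

The log-Sobolev inequality alone bounds $H(t)$ by $tI_0/2$. Lemma 6 improves the factor $t$ to a logarithm, and this yields almost exponential decay.

**Theorem 7.** *For every $T\ge1$,*

$$H(T)\le H(1)\exp\Big(-\frac{T-1}{6(2+\log T)}\Big)+T^2A.$$

*Proof.* Fix $t\in[1,T]$. We integrate (9) over $[0,t]$ and apply the log-Sobolev inequality for $\gamma_{2t}$:

$$H(t)=D_t+\frac12\int_0^tI_s\,ds\le tI_t+\frac12\int_0^tI_s\,ds.$$

Use (8) for $s\le1$ and Lemma 6 for $s\ge1$. This gives

$$H(t)\le5I_0+\frac{t^2A}4+\frac12\Big(I_0+5I_0\log t+\frac{t^2A}8\Big)\le3(2+\log T)\,I_0+T^2A. \tag{11}$$

We have $H(t+s)\le D_s$, with equality at $s=0$. At every point $t$ where $H$ is differentiable, (9) and (11) thus imply

$$H'(t)\le-\frac{I_0}2\le-\frac{H(t)-T^2A}{6(2+\log T)}.$$

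If $H(T)\le T^2A$, there is nothing to prove. Otherwise, $\log(H-T^2A)$ is finite and nonincreasing on $[1,T]$, and its derivative is at most $-1/(6(2+\log T))$ almost everywhere. The increment of a nonincreasing function is at most the integral of its derivative. The claim follows. ∎

We can now prove that (1) is sufficient.

**Theorem 8.** *There is an absolute constant $\delta_0\in(0,1)$ with the following property. Let $Y$ be a $(K,\delta)$-Poincaré vector in $\mathbb R^n$ with $0<\delta\le\delta_0$, and let $\Lambda=\log(1/\delta)$. Then there is a vector $Z$, independent of $Y$, such that*

$$\mathrm{TV}(Y+Z,\ W_t)\le n\,\delta^{1/6}\qquad\text{for }t=20K\Lambda\log\Lambda .$$

*Proof.* Scale so that $K=1$. We may assume $n\delta^{1/6}<1$. For small $\delta_0$ we then have $20n\delta\le\frac12n\delta^{1/6}<1$, so Lemma 4 applies.

Put $T=20\Lambda\log\Lambda$. For small $\delta_0$ we have $R\le5\Lambda$ and $(T-1)/(6(2+\log T))\ge\Lambda$. Theorem 7 and (5) give

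$$H(T)\le\tfrac12nR^2\delta+T^2A\le Cn^{3/2}\delta^{1/2}\Lambda^{7}\le\tfrac12n^{3/2}\delta^{1/3},$$

where the last step again uses that $\delta_0$ is small. Let $Z_T$ be a minimizer in (4) for the variance $T$. By Pinsker's inequality, $\bar Y+W_1+Z_T$ is within distance $\frac12n\delta^{1/6}$ of $\gamma_T$. Replacing $\bar Y$ by $Y$ costs at most $20n\delta\le\frac12n\delta^{1/6}$. Hence $Z=W_1+Z_T$, shifted by the translation from Lemma 4, has the required property. ∎

Define

$$t_Y(\varepsilon)=\inf\{t:\Delta_Y(t)\le\varepsilon\},\qquad K_Y(\delta)=\inf\{K: Y\text{ is }(K,\delta)\text{-Poincaré}\}.$$

Combining Theorem 3 with Theorem 8 for $\delta=\delta_0(\varepsilon/n)^6$ gives our main result.

**Corollary 9.** *Let $Y$ be any random vector in $\mathbb R^n$, let $\varepsilon\in(0,\frac12]$, and let $L=\log(8n/\varepsilon)$. Then*

$$K_Y(12\varepsilon)\ \le\ t_Y(\varepsilon)\ \le\ C\,K_Y\big(\delta_0(\varepsilon/n)^6\big)\,L\log L .$$

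*If $Y$ is $(K,0)$-Poincaré, in particular if $C_P(Y)\le K$, then for every $t\ge CKL\log L$ there is an independent $Z$ with $\mathrm{TV}(Y+Z,W_t)\le\varepsilon$.*

This answers the question from the introduction. For a sequence of noise vectors $Y_n\in\mathbb R^n$, the variance $t_{Y_n}(n^{-a})$ is polylogarithmic in $n$ for every fixed $a>0$ if and only if the same holds for $K_{Y_n}(n^{-a})$.

## 3 Examples and Applications

**Dependent noise.** Klartag [12] proved that every log-concave $Y$ in $\mathbb R^n$, $n\ge2$, with identity covariance satisfies $C_P(Y)\le C\log n$. By Corollary 9, all such noise reduces to Gaussian noise of variance $O(\log^2n\,\log\log n)$, with any prescribed inverse polynomial error. Any better bound on $C_P$ carries over directly. If $Y$ is the image of a standard Gaussian vector under an $\ell$-Lipschitz map, such as a generative network, then $C_P(Y)\le\ell^2$, so variance $O(\ell^2L\log L)$ suffices.

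The smoothing in Definition 2 also admits discrete noise. For $y\in\{\pm1\}^n$, let $y^{(i)}$ be $y$ with its $i$-th sign flipped.

**Proposition 10.** *Suppose that $Y\in\{\pm1\}^n$ satisfies $\operatorname{Var}F(Y)\le\lambda\sum_i\mathbb E(F(Y)-F(Y^{(i)}))^2$ for all $F$. Then $Y$ is $(K,0)$-Poincaré with $K=\max(4,11\lambda)$.*

*Proof.* Let $F=P_Kf$ and $|v|\le2$. The likelihood ratio of $N(v,K)$ to $N(0,K)$ has second moment $e^{v^2/K}\le e$. By the Cauchy–Schwarz inequality,

$$|\partial_iF(y+ve_i)|^2\le e\,\mathbb E|\partial_if(y+W_K)|^2 .$$

Thus $(F(y)-F(y^{(i)}))^2\le4e\,\mathbb E|\partial_if(y+W_K)|^2$. Since $4e\lambda\le K$, the claim follows from (2). ∎

The hypothesis holds with $\lambda$ independent of $n$ for Ising models at high temperature [7].

**Limits of reductions.** The next bound uses the smoothing parameter argument for the integer lattice, cf. [18].

**Proposition 11.** *Let $Y$ be uniform on $[0,1]^n$, so that $C_P(Y)=\pi^{-2}$. For $\varepsilon\le\frac12$,*

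$$t_Y(\varepsilon)\ge\frac1{4\pi^2}\log\frac n{16\varepsilon}.$$

*Proof.* For every independent $Z$, the vector $Y+Z$ is uniform modulo $\mathbb Z^n$. Let $\rho=e^{-2\pi^2t}$. The function $\cos(2\pi x)$ has mean $\rho$ under $N(0,t)$ and mean zero under the uniform law. Modulo $1$, these two laws are therefore at distance at least $\rho/2$. Their Hellinger affinity is then at most $\sqrt{1-\rho^2/4}\le e^{-\rho^2/8}$.

Affinities multiply over coordinates, and total variation is at least one minus the affinity. Lemma 1 gives $\Delta_Y(t)\ge1-e^{-n\rho^2/8}$. If this is at most $\varepsilon\le\frac12$, then $n\rho^2\le16\varepsilon$. ∎

**Proposition 12.** *Let $Y=\xi W_1$, with $\xi$ uniform on $\{0,1\}$. Although $Y$ is sub-Gaussian, $\Delta_Y(t)\ge1/100$ whenever $t+1\le\sqrt n/40$.*

*Proof.* Let $m_j=\mathbb E|W_{t+j}|$ for $j=0,1$, and let $d=m_1-m_0$. Since $\mathbb E|W_1|\ge\sqrt n/2$, we have $d\ge\sqrt n/(4\sqrt{t+1})$. Hence $\rho:=\sqrt{t+1}/d\le1/10$.

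Let $f(x)$ be $(|x|-m_0)/d$, clipped to $[0,1]$. The Gaussian Poincaré inequality, applied conditionally on $\xi$, gives $\mathbb E(f(Y+W_t)-\xi)^2\le\rho^2$. Hence $\operatorname{Var}f(Y+W_t)\ge(\frac12-\rho)^2\ge0.16$. By Theorem 3, this variance is at most $2\rho^2+12\Delta_Y(t)\le0.02+12\Delta_Y(t)$. ∎

**Transfer of guarantees.** Because the reduction is additive, it preserves the form of a learning rule as well as its risk.

**Corollary 13.** *Let $Y$ be $(K,0)$-Poincaré, and take $t$ and $Z$ from Corollary 9. For every decision rule $f$, every loss $\ell$ with values in $[0,1]$ and every $\theta$,*

$$\mathbb E\,\ell\big(\theta,f(\theta+Y+Z)\big)\le\mathbb E\,\ell\big(\theta,f(\theta+W_t)\big)+\varepsilon .$$

*If $\theta$ is drawn from a prior, the averaged inequality holds with $Z$ replaced by some fixed $z\in\mathbb R^n$.*

*Proof.* The first claim follows from $\mathrm{TV}(Y+Z,W_t)\le\varepsilon$. For the second, average over $\theta$ and choose a value $z$ at which the risk is at most its mean over $Z$. ∎

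The rule $f(\cdot+z)$ has the same polynomial degree and Lipschitz constant as $f$. If $f$ is a fully connected network, only the biases of its first layer change. Conversely, an average-case lower bound under the noise $Y$, against any class of rules closed under input shifts, implies the same bound up to $\varepsilon$ under $N(0,tI)$. For $m$ independent observations, use independent copies of $Z$ and replace $\varepsilon$ by $\varepsilon/m$.

Our last application does not involve knowing the law of $Y$. Errors of empirical risk minimizers are commonly bounded through the Gaussian width $w(S)=\mathbb E\sup_{u\in S}\langle u,W_1\rangle$. Eldan and Lehec [8] compared log-concave widths with Gaussian ones. We obtain such a comparison without log-concavity.

**Corollary 14.** *Let $Y$ be centered with $C_P(Y)\le K$, and let $L=\log(64n)$. Every bounded nonempty $S\subset\mathbb R^n$ satisfies*

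$$\mathbb E\sup_{u\in S}\langle u,Y\rangle\le C\sqrt{KL\log L}\;w(S).$$

*Proof.* The seminorm $\|x\|=\sup_{u,v\in S}\langle u-v,x\rangle$ has $\mathbb E\|W_1\|=2w(S)$. Its Lipschitz constant is $\operatorname{diam}S\le3w(S)$.

Apply Corollary 9 with $\varepsilon=1/8$ and $t=CKL\log L$. By Markov's inequality, $\|Y+Z\|\le8\sqrt t\,w(S)$ with probability at least $5/8$. The same holds for some fixed value $z$ of $Z$. A mean exceeds a median by at most one standard deviation, so the Poincaré inequality gives

$$\mathbb E\|Y+z\|\le\big(8\sqrt t+3\sqrt K\big)\,w(S).$$

Let $Y'$ be an independent copy of $Y$. Since $Y$ is centered,

$$\mathbb E\sup_{u\in S}\langle u,Y\rangle\le\mathbb E\|Y\|\le\mathbb E\|Y-Y'\|\le2\,\mathbb E\|Y+z\|.\qquad∎$$

## 4 Conclusion & Outlook

We characterized, up to logarithmic factors, the noise laws that can be reduced to white Gaussian noise with inverse polynomial error. The criterion is a weak Poincaré inequality after smoothing. It requires neither independent coordinates nor a density.

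Two questions remain. The first is whether the factor $\log L$ can be removed. Our proof uses only the first-order condition (6), and second-order conditions might close the gap. The second is to find classes of dependent noise for which the counter noise can be sampled in polynomial time.

## A Additional Theoretical Considerations

### A.1 Kernels and Additive Noise

*Proof of Lemma 1.* The kernel $x\mapsto x+Z$ has error $\mathrm{TV}(Y+Z,W_t)$ for every $\theta$. This proves one inequality.

For the other, let $\mathcal R$ have error at most $\eta$ for every $\theta$. Let $\Theta$ be uniform on $[-r,r]^n$ and independent of $Y$. Then $\mathcal R(\Theta+Y)-\Theta$ is within distance $\eta$ of $W_t$. The vector $Z=\mathcal R(\Theta)-\Theta$ is independent of $Y$.

The randomized map $(x,y)\mapsto\mathcal R(x)-x+y$ sends $(\Theta+Y,Y)$ to $\mathcal R(\Theta+Y)-\Theta$, and it sends $(\Theta,Y)$ to $Y+Z$. Therefore

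$$\mathrm{TV}(Y+Z,W_t)\le\eta+\mathrm{TV}\big((\Theta+Y,Y),(\Theta,Y)\big)\le\eta+\mathbb E\min\Big(1,\frac{\|Y\|_1}{2r}\Big).$$

The last term tends to zero as $r\to\infty$. Monotonicity in $t$ follows by adding Gaussian noise to $Z$. ∎

### A.2 Truncation

*Proof of Lemma 4.* Let $X_0=Y+W_1$, and translate $Y$ so that every coordinate of $X_0$ has median zero.

We first bound the tails. Fix $i$ and put $u(r)=\mathbb P(X_{0,i}>r)$. For $r\ge0$, the function $f(x)=\min(1,(x_i-r)_+/3)$ satisfies

$$\operatorname{Var}f(X_0)\ge\mathbb P(f(X_0)=0)\,\mathbb P(f(X_0)=1)\ge\tfrac12u(r+3),$$

and $\mathbb E|\nabla f(X_0)|^2\le u(r)/9$. By (1), $u(r+3)\le\frac12u(r)+2\delta$. Iteration gives $u(3j)\le2^{-j}+4\delta$, and hence $u(R)\le5\delta$.

The Gaussian coordinate is nonnegative with probability $\frac12$, so $\mathbb P(Y_i>R)\le10\delta$. The lower tail is handled in the same way. Thus $q:=\mathbb P(Y\notin[-R,R]^n)\le20n\delta$. Let $\bar Y$ be $Y$ conditioned on this cube. Then $\mathrm{TV}(X,X_0)\le\mathrm{TV}(\bar Y,Y)\le q$.

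Next we transfer (1) to $X$. If $|f|\le M$ and $|\nabla f|\le M$, then

$$\operatorname{Var}f(X)\le\operatorname{Var}f(X_0)+4qM^2,\qquad\mathbb E|\nabla f(X_0)|^2\le\mathbb E|\nabla f(X)|^2+qM^2.$$

Together with (1), this gives

$$\operatorname{Var}f(X)\le2\,\mathbb E|\nabla f(X)|^2+121\,n\delta M^2. \tag{12}$$

Finally, let $\varphi_M$ be $\varphi$ clipped to $[-M,M]$, and let $f=P_s\varphi_M$. Then $\nabla f(x)=\frac1s\mathbb E[\varphi_M(x+W_s)W_s]$. The coordinates of $W_s/\sqrt s$ are centered and orthonormal, so Bessel's inequality gives

$$|\nabla f(x)|^2\le\frac1s\operatorname{Var}\varphi_M(x+W_s)\le M^2.$$

Clipping does not increase variance. Hence $\mathbb E|\nabla f(X)|^2\le\frac1s\operatorname{Var}\varphi(X+W_s)$. Moreover, $(\varphi-\varphi_M)^2\le\varphi^4/M^2$. By (12) and Jensen's inequality,

$$\begin{aligned}
\operatorname{Var}P_s\varphi(X)&\le2\operatorname{Var}f(X)+2\,\mathbb E\big[(\varphi-\varphi_M)(X+W_s)^2\big]\\
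&\le\frac4s\operatorname{Var}\varphi(X+W_s)+242\,n\delta M^2+\frac2{M^2}\,\mathbb E\varphi(X+W_s)^4 .
\end{aligned}$$

The choice $M^{-2}=11\sqrt{n\delta}$ proves (3). ∎

### A.3 Existence and Stationarity of the Counter Noise

*Proof of Lemma 5.* For any random vector $V$, the variational formula for relative entropy gives

$$\frac{\mathbb E|V|^2}{4t}\le\mathrm{KL}(V\|\gamma_t)+\log\mathbb Ee^{|W_t|^2/(4t)}=\mathrm{KL}(V\|\gamma_t)+\frac n2\log2 .$$

By (5), a minimizing sequence for (4) therefore has bounded second moments. A subsequence converges weakly. Convolution with the law of $X$ is weakly continuous, and relative entropy is weakly lower semicontinuous. So the limit is a minimizer, and $\mathbb E|V|^2<\infty$.

Write $V=U+W_1$ with $U=Z+\bar Y$. Up to an additive constant, $\log p(v)+|v|^2/2$ equals

$$\Psi(v)=\log\mathbb Ee^{\langle v,U\rangle-|U|^2/2}.$$

This function is smooth and convex. It is at most $|v|^2/2$ and at least an affine function. Convexity gives $r|\nabla\Psi(v)|\le\sup_{|w|=r}\Psi(v+w)-\Psi(v)$. Taking $r=1+|v|$ shows that $\nabla\Psi$ grows at most linearly. Hence $b$ grows at most linearly, and $h=\log(p/\gamma_t)$ grows at most quadratically. In particular, $b(V)$ is square integrable.

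Let $\psi:\mathbb R^n\to\mathbb R^n$ be bounded and measurable. For $u\in\mathbb R$, the vector $Z+u\psi(Z)$ is admissible in (4). Let $p^u$ be the density of $V+u\psi(Z)$. Given $(Z,\bar Y)$, this vector and $V$ are Gaussian with identity covariance, and their means differ by $u\psi(Z)$. By convexity, $\mathrm{KL}(p^u\|p)\le\frac12u^2\,\mathbb E|\psi(Z)|^2$. Minimality now gives

$$\mathbb Eh(V)\le\mathrm{KL}(p^u\|\gamma_t)=\mathrm{KL}(p^u\|p)+\mathbb Eh\big(V+u\psi(Z)\big)\le\frac{u^2}2\,\mathbb E|\psi(Z)|^2+\mathbb Eh\big(V+u\psi(Z)\big).$$

The right-hand side equals $\mathbb Eh(V)$ at $u=0$, so it is minimal there. It is differentiable in $u$ by dominated convergence. Thus $\mathbb E\langle b(V),\psi(Z)\rangle=0$ for every bounded $\psi$, which is (6). ∎
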